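# Causal Bandits without the Graph: Dimension-Free Minimax Rates by Backdoor Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is known, backdoor adjustment estimates the rewards of all interventions from one sample. We determine how much of this advantage survives when the graph is unknown. We consider nonparametric discrete causal networks on $p$ variables with bounded in-degree, overlap, and a Poincaré inequality for the observational distribution. We assume neither faithfulness nor a minimum effect size. If the reward has no children, $T$ single-node experiments estimate all interventional means simultaneously with error $O(\sqrt{\log p/T})$. This includes joint interventions of bounded size, none of which is ever performed. Up to logarithmic factors, the minimax cumulative regret is $\min\{\sqrt{pT},T^{2/3}\}$ when the reward has no children and $\min\{\sqrt{pT},T^{3/4}\}$ when it may have children. These rates are the same with no observational data as with infinitely many. Thompson sampling with the exact posterior can miss the first rate by a polynomial factor. None of the assumptions can be dropped.

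## 1 Introduction

In a multi-armed bandit with $K$ unrelated arms, every arm must be tried, and the worst-case regret over $T$ rounds is of order $\sqrt{KT}$. In the causal bandit (CB) problem of Lattimore et al. (2016), the arms are interventions on a single causal system, so one sample can inform many arms.

Huang & Zhou (2023) proposed to retain this advantage without knowing the graph. Their Bayesian Backdoor Bandit averages backdoor estimates over candidate parent sets. Their preliminary analysis suggests that enough observational data largely removes the dependence of the regret on $K$. They left open a complete regret analysis, and asked how arms can share information in discrete models.

For illustration, consider a biologist who records thousands of gene states and a growth outcome in each culture. She can perturb one gene per culture and has fewer cultures than genes. She does not know the regulatory network, and many of its edges are too weak to orient. Can she still learn the effect of every gene? We show that she can. If growth does not feed back into the genes, her cost is within a factor $O(\log p)$ of the cost of learning one effect.

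### 1.1 Related Work

Lu et al. (2021) obtain regret polylogarithmic in $p$ for trees and certain other graphs, given the essential graph. Konobeev et al. (2023) search for the parents of the reward without the essential graph. Both require lower bounds on the sizes of causal effects. Without distributional assumptions, single-node interventions offer no worst-case gain over ordinary bandits (Lu et al., 2021; Shahverdikondori et al., 2026). Feng et al. (2023) and Yan & Tajer (2024) treat parametric models with other action sets.

Closest to our work are the backdoor methods. The bound of Huang & Zhou (2023) rests on assumptions about the posterior and contains a term at least linear in $K$. For Gaussian models, Zhao & Zhou (2025) validate adjustment sets by comparing observational and experimental estimates, and obtain a leading term free of $K$. They assume a gap between valid and invalid sets, and they pull every arm. Neither result covers $K\gg T$.

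Maathuis et al. (2009) introduced the use of all candidate parent sets to bound causal effects. Joint effects have been identified from single-variable experiments under additivity assumptions (Saengkyongam & Silva, 2020; Kekić et al., 2025). Our estimator borrows the idea of fitting weights to moment equations (Imai & Ratkovic, 2014) and the idea of testing a mechanism through experiments on other nodes (Peters et al., 2016).

### 1.2 Our Contributions

Our main result, Theorem 1, estimates all causal effects on a childless reward at the parametric rate in polynomial time. Theorem 2 gives the minimax simple and cumulative regret, up to logarithmic factors, for every amount of observational data. To our knowledge, these are the first matching bounds for nonparametric CBs with an unknown graph that are logarithmic in $p$ and need no faithfulness or gap condition.

Two inequalities drive the results. The first shows that only $O(\epsilon^{-2})$ variables can appear to have an effect of size $\epsilon$, even if each chooses its own adjustment set. Testing them one at a time would cost $\epsilon^{-4}$ pulls. The second shows that about $\epsilon^{-2}$ pulls, suitably allocated, correct all adjustments at once.

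Section 2 sets out the model, and Section 3 states the two inequalities. Section 4 presents the algorithm and the rates. Section 5 examines Bayesian index policies and the assumptions, and Section 6 concludes. Appendices A and B contain all proofs.

## 2 Preliminaries

Let $X=(X_1,\dots,X_p)$ follow a causal Bayesian network with an unknown directed acyclic graph and no hidden confounders. Each variable has a finite domain with at least two values. The reward is $Y=X_p\in\{0,1\}$, and we call it *terminal* if it has no children. We write $P$ and $\mathrm E$ for the observational law and its expectation. The mechanism of node $k$ is $q_k(x)=P(X_k=x_k\mid X_{\mathrm{pa}(k)}=x_{\mathrm{pa}(k)})$.

The arms are the interventions $do(X_k=x_k)$ with $k<p$, and a pull returns all of $X$. The learner also holds $n_0$ observational samples, where $n_0=\infty$ means that $P$ is known. Let $\mu(x_S)=\mathrm E[Y\mid do(X_S=x_S)]$, and let $\mu^*$ be the largest mean of an arm. The cumulative regret is the expected sum of $\mu^*-\mu(a_t)$ over the pulled arms $a_1,\dots,a_T$. The simple regret is the expected gap of one arm recommended after round $T$.

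**Assumption 1 (sparsity).** *Every node other than $Y$ has at most $d$ parents, where $d\ge1$.*

**Assumption 2 (overlap).** *$q_k\ge\eta>0$ for all $k$.*

**Assumption 3 (Poincaré inequality).** *Every function $g$ satisfies $\mathrm{Var}(g)\le\kappa\sum_{i=1}^p\mathrm E\,\mathrm{Var}(g\mid X_{-i})$.*

The reward may depend on all the variables in an arbitrary way. Assumption 3 concerns $P$ alone. It says that the Gibbs sampler has spectral gap at least $1/(\kappa p)$, and it is a discrete counterpart of the usual eigenvalue bounds on a covariance matrix. It holds under Dobrushin's uniqueness condition (Wu, 2006). It also permits strong edges. For example, by tensorization and bounded perturbation (Holley & Stroock, 1987), it holds under overlap for independent modules of bounded size feeding any terminal reward.

Let $\mathcal M$ be the class of networks satisfying Assumptions 1–3, and let $\mathcal M_\circ$ be the subclass with terminal reward.

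The truncated factorization (Pearl, 2000) can be written as

$$
\mathrm E[g\mid do(X_S=x_S)]=\mathrm E[g\,W_{x_S}],\qquad W_{x_S}=\prod_{k\in S}\frac{\mathbb 1\{X_k=x_k\}}{q_k(X)}. \tag{1}
$$

Overlap implies that each domain has at most $1/\eta$ values. Taking $g=1$ in (1) also gives

$$
P(X_S=x_S)\ge\eta^{|S|}. \tag{2}
$$

We fix $r\ge1$, the largest size of intervention to be estimated, and put $m=8rd^2$. A *cylinder* is an event $\{X_S=x_S\}$. A function or cylinder is *local* if it involves at most $m$ variables. Unless stated otherwise, $C$ denotes constants depending only on $(d,\eta,\kappa,r)$.

## 3 Sharing Information with Intervention Calculus

**Balancing Equations.** For disjoint sets $S$ and $H$, equation (1) gives

$$
\mathrm E[W_{x_S}W_{x_H}]=1. \tag{3}
$$

Each factor of $W_{x_H}$ is the density of a single arm with respect to $P$, so it can be learned by pulling that arm, without the graph. The equations (3) are linear in $W_{x_S}$, and they determine it once $H$ contains the parents of $S$ outside $S$. Experiments on other nodes therefore determine $\mu(x_S)$. The difficulty is that we can afford to learn only a few factors accurately.

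**Dependence Coefficients.** Let $\mathrm{osc}_j\,g$ be the largest change in $g$ caused by changing coordinate $j$ alone. Define

$$
D^\ell_j(g)=\max_{R\ni j,\ |R|\le\ell+1}\mathrm{osc}_j\,\mathrm E[g\mid X_R],\qquad D^\ell_{kj}=\max_{x}D^\ell_j(\mathbb 1\{X_k=x\}).
$$

Thus $D_j^\ell(g)$ is the strongest association between $X_j$ and $g$ under any adjustment for at most $\ell$ variables. We abbreviate $D_{kj}=D^{m-2}_{kj}$.

**Proposition 1.** *Under Assumptions 2 and 3, for each $\ell\ge0$ there is a constant $B_\ell=B(\ell,\eta,\kappa)$ such that every $g$ satisfies*

$$
\sum_{j=1}^pD_j^\ell(g)^2\le B_\ell\,\mathrm{Var}(g).
$$

*In particular, $\sum_j(D^\ell_{kj})^2\le B_\ell$ for every $k$.*

This is a Bessel inequality with the maximum over adjustment sets inside the sum. Its proof iterates the Poincaré inequality, a device familiar from higher-order concentration (Adamczak & Wolff, 2015).

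**Unequal Precision.** Suppose node $k$ receives a share $s_k^2$ of the experiments, so that the error in its weights is proportional to $1/s_k$. Write $s_H=\min_{k\in H}s_k$ and $s_\emptyset=1$. We ask that strongly dependent nodes receive comparable shares:

$$
D_{kj}\,s_k\le\lambda s_j\qquad\text{for all }j,k. \tag{4}
$$

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $s\in(0,1]^p$ satisfy (4). Let $S,U\subseteq\{1,\dots,p-1\}$ be disjoint, with $|S|\le r$ and $|U|\le2rd$. Let $\delta=\mathbb 1\{X_S=x_S\}\,\omega(X_U)$ for some function $\omega$. If*

$$
|\mathrm E[\delta W_{x_H}]|\le\zeta/s_H\qquad\text{for all }H\subseteq U\text{ and all }x_H,
$$

*then $|\mathrm E[\delta Y]|\le C\zeta/s_p$, where $C$ depends only on $(d,\eta,r,\lambda)$.*

We apply this with $\delta$ equal to the error of a fitted weight. That error can be of constant size, and the fitted adjustment set can be wrong. The error in the estimated reward is nevertheless of order $\zeta$.

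## 4 Backdoor Balancing Algorithms

### 4.1 Description of the Algorithm

Let $\mathcal W(x_S)$ be the set of functions $\mathbb 1\{X_S=x_S\}\,\omega(X_Z)$ with $Z\cap S=\emptyset$, $|Z|\le d|S|$ and $0\le\omega\le\eta^{-|S|}$. Let $\mathcal W_\circ(x_S)$ consist of those with $p\notin Z$. Given a budget $T$ and a failure probability $\alpha\in(0,1)$, put

$$
n=\lfloor\eta T/(2d+3)\rfloor,\qquad \Lambda=c\log(p/\alpha),\qquad \epsilon=\sqrt{\Lambda/n}.
$$

The constants $c$, $c_0$ and $\epsilon_0$ depend only on $(d,\eta,r)$ and are fixed in Appendix A. If $\epsilon>\epsilon_0$, the algorithm returns $1/2$ for every mean. Below, $\hat P_{x_k}$ is the empirical law of arm $do(X_k=x_k)$ in the current stage.

**Algorithm 1 (Backdoor Balancing).**

1. *Reconstruct the observational law.* Pull each arm on nodes $1,\dots,2d+2$ exactly $n$ times, and let $\hat\nu_k=\sum_{x_k}\hat P_{x_k}$. Choose conditional probability tables $\tilde q_1,\dots,\tilde q_{2d+2}$ for these nodes, each with at most $d$ parents, to minimize
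$$\max_{k\le 2d+2}\ \max_{\text{local cylinders }A}\big|\hat\nu_k(\tilde q_k\mathbb 1_A)-\hat\nu_1(\tilde q_1\mathbb 1_A)\big|.$$
Define $\hat{\mathrm E}g=\hat\nu_1(\tilde q_1g)$.

2. *Design the experiment.* Compute plug-in estimates $\tilde D_{kj}$ from $\hat{\mathrm E}$, and let $\hat D_{kj}=(\tilde D_{kj}-c_0\epsilon)_+$. With $e_p$ the unit row vector of the reward, put
$$\hat B=1+\max_k\sum_j\hat D_{kj}^2,\qquad\Gamma_{kj}=\frac{\hat D_{kj}^2}{2\hat B},\qquad\pi=\tfrac12e_p\sum_{t\ge0}\Gamma^t,\qquad s_k=\max\{\sqrt{\pi_k},\epsilon\}.$$

3. *Learn single-node weights.* For each $k<p$ with $\pi_k\ge\epsilon^2$, pull each arm on node $k$ exactly $\lfloor n\pi_k\rfloor$ times. Choose $\hat W_{x_k}\in\mathcal W(x_k)$ to minimize $\max_A|\hat{\mathrm E}[\hat W_{x_k}\mathbb 1_A]-\hat P_{x_k}(A)|$, where $A$ ranges over cylinders on at most $2d+1$ variables. For the other nodes, put $\hat W_{x_k}=\mathbb 1\{X_k=x_k\}$. Let $\hat W_{x_H}=\prod_{k\in H}\hat W_{x_k}$.

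4. *Balance.* For each target $x_S$, choose $w\in\mathcal W_\circ(x_S)$ to minimize
$$\max_{H,\,x_H}\ s_H\,\big|\hat{\mathrm E}[w\hat W_{x_H}]-1\big|,$$
where $H\subseteq\{1,\dots,p-1\}\setminus S$ and $|H|\le2rd$. Return $\hat\mu(x_S)=\hat{\mathrm E}[Yw]$.

The allocation $\pi$ is a personalized PageRank vector started at the reward. Each minimization consists of polynomially many linear programs, one for each choice of conditioning sets. The running time is thus polynomial in $p$ and $T$ for fixed $(d,\eta,r)$. The algorithm does not use $\kappa$ and never forms a graph.

### 4.2 Estimation and Regret Analysis

**Theorem 1.** *Let $p\ge2d+3$. Algorithm 1 uses at most $T$ pulls and no observational data. For every network in $\mathcal M$, with probability at least $1-\alpha$,*

$$
|\hat\mu(x_S)-\mu(x_S)|\le C\sqrt{\frac{\log(p/\alpha)}{T}}
$$

*simultaneously for all $x_S$ such that $S\subseteq\{1,\dots,p-1\}$, $|S|\le r$, and $S$ contains no child of $Y$. For a terminal reward, this covers every intervention on at most $r$ variables.*

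**Theorem 2.** *Fix $d\ge2$, $\eta\le1/6$ and $\kappa\ge2000$. For all $p\ge2d+3$, $T\ge8$ and $0\le n_0\le\infty$, the minimax regrets have the following orders.*

| Class | Simple regret | Cumulative regret |
|---|---|---|
| Terminal reward, $\mathcal M_\circ$ | $T^{-1/2}$ | $\min\{\sqrt{pT},\,T^{2/3}\}$ |
| General reward, $\mathcal M$ | $\min\{\sqrt{p/T},\,T^{-1/4}\}$ | $\min\{\sqrt{pT},\,T^{3/4}\}$ |

*Each entry is a lower bound up to an absolute constant, even when $n_0=\infty$. Each is attained within a factor $C\log(pT)$ by a polynomial-time policy with $n_0=0$.*

**Remark 1.** Backdoor adjustment does remove the polynomial dependence on the number of arms, as Huang & Zhou (2023) anticipated. The uniform cumulative rate is slower than $\sqrt T$, however, and observational data do not improve its exponent. With $n_0=\infty$ and a known graph, the regret would be zero. The graphs in each of our lower bounds are Markov equivalent, so the entire cost comes from orienting edges.

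## 5 Limits of Index Policies and of the Assumptions

### 5.1 Bayesian Index Policies

Huang & Zhou (2023) rank arms by one of three indices: a posterior draw, a posterior quantile, or the posterior mean plus a multiple of the standard deviation. We consider these rules with the exact posterior.

**Proposition 3.** *In the setting of Theorem 2, let $p\ge\sqrt T+3$. There is a prior on $\mathcal M_\circ$ under which all three rules have Bayesian regret $\Omega(T^{3/4})$, for every $n_0$.*

Under the same prior, regret $O(T^{2/3}\log(pT))$ is attainable. The three rules never pull an arm known to be suboptimal, although here such an arm orients many edges at once. This failure mechanism is known in other structured bandits (Russo & Van Roy, 2018; Hao et al., 2020).

### 5.2 Necessity of the Assumptions

**Proposition 4.** *Let the reward be terminal, let $n_0=\infty$, and take $d=6$, $\eta=1/48$ and $\kappa=9$. If any one of Assumptions 1–3 is dropped, or if one hidden confounder is allowed, then the minimax simple regret is at least $1/32$ whenever $1\le T\le c_1p^{1/4}$. Here $c_1>0$ is an absolute constant.*

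## 6 Discussion

In the class studied here, the number of variables is not what makes an unknown graph expensive. The cost is decided by whether the experiments that orient the relevant edges are available. With a terminal reward they are available, although they may earn little. This gives parametric estimation and regret $T^{2/3}$. When the reward has children, the most informative experiment would be an intervention on the reward itself, and its absence raises the regret to $T^{3/4}$.

The results concern rates. Our constants and running time grow at least exponentially in $d$ and $r$, and we have not optimized the logarithms or evaluated the algorithm numerically. Assumption 3 excludes variables strongly correlated with very many others. Proposition 4 shows that it cannot simply be removed, but a weaker condition may suffice.

## A Proofs of the Upper Bounds

Throughout, $\|\cdot\|$ is the supremum norm.

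*Proof of Proposition 1.* Call $(w_j)_{j\le p}$ an $\ell$-family if each $w_j$ is a function of $(X_j,X_{Z_j})$, where $j\notin Z_j$, $|Z_j|\le\ell$ and $\mathrm E[w_j\mid X_{Z_j}]=0$. The sets $Z_j$ need not form an acyclic graph. We prove by induction on $\ell$ that every $\ell$-family satisfies

$$
\mathrm E\Big(\sum_jw_j\Big)^2\le A_\ell\sum_j\|w_j\|^2, \tag{5}
$$

with $A_\ell$ depending only on $(\ell,\eta,\kappa)$.

We first show that (5) implies the proposition for the same $\ell$. For each $j$, choose $Z,z,x,x'$ with $D_j^\ell(g)=\mathrm E[g\mid X_j=x,X_Z=z]-\mathrm E[g\mid X_j=x',X_Z=z]$, and put

$$
w_j=D_j^\ell(g)\left(\frac{\mathbb 1\{X_j=x,X_Z=z\}}{P(x,z)}-\frac{\mathbb 1\{X_j=x',X_Z=z\}}{P(x',z)}\right).
$$

This is an $\ell$-family. It satisfies $\mathrm E[gw_j]=D_j^\ell(g)^2$ and, by (2), $\|w_j\|\le\eta^{-\ell-1}D_j^\ell(g)$. Cauchy–Schwarz applied to $\mathrm{Cov}(g,\sum_jw_j)$ gives the first claim with $B_\ell=\eta^{-2\ell-2}A_\ell$. Summing it over $g=\mathbb 1\{X_k=x\}$ gives the second, because these variances sum to at most one.

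Now let $G=\sum_jw_j$ for an $\ell$-family. Fix a node $i$ and two of its values $x,x'$. Let $\partial g$ be the value of $g$ with $X_i$ set to $x$, minus its value with $X_i$ set to $x'$. With $J_i=\{j:i\in Z_j\}$,

$$
\partial G=\partial w_i+\sum_{j\in J_i}(\partial w_j-b_j)+\sum_{j\in J_i}b_j,\qquad b_j=\mathrm E[\partial w_j\mid X_{Z_j\setminus\{i\}}]. \tag{6}
$$

The first term is at most $2\|w_i\|$ in absolute value. For $\ell=0$ the two sums are empty, so suppose $\ell\ge1$. The functions $\partial w_j-b_j$, padded with zeros, form an $(\ell-1)$-family with norms at most $4\|w_j\|$. Their sum therefore has second moment at most $16A_{\ell-1}\sum_{j\in J_i}\|w_j\|^2$.

To bound $b_j$, let $y$ denote a value of $X_j$ and $z$ a value of $X_{Z_j\setminus\{i\}}$. Bayes' rule and (2) give

$$
|P(y\mid x,z)-P(y\mid z)|=\frac{P(y\mid z)}{P(x\mid z)}\,|P(x\mid y,z)-P(x\mid z)|\le\eta^{-\ell}D^{\ell-1}_{ij}\,P(y\mid z).
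$$

We have $\sum_yP(y\mid x,z)w_j(y,x,z)=0$, and likewise for $x'$. Hence $\|b_j\|\le2\eta^{-\ell}D_{ij}^{\ell-1}\|w_j\|$. By Cauchy–Schwarz and the proposition for $\ell-1$, the square of the last sum in (6) is at most $4\eta^{-2\ell}B_{\ell-1}\sum_{j\in J_i}\|w_j\|^2$.

Thus, for every $\ell\ge0$,

$$
\mathrm E(\partial G)^2\le C'\Big(\|w_i\|^2+\sum_{j\in J_i}\|w_j\|^2\Big),
$$

where $C'$ depends only on $(\ell,\eta,\kappa)$. Also $\mathrm{Var}(G\mid X_{-i})\le\sum_{x,x'}(\partial G)^2$, a sum of at most $\eta^{-2}$ terms. Each $j$ belongs to at most $\ell$ of the sets $J_i$. Assumption 3 now gives (5) with $A_\ell=\kappa\eta^{-2}(\ell+1)C'$. $\square$

*Proof of Proposition 2.* We track weighted oscillations, in the manner of Dobrushin's comparison method. Define the seminorm $[g]=\max_j\mathrm{osc}_j(g)/s_j$. Then $[Y]=1/s_p$.

**Step 1: conditioning increases the seminorm by a bounded factor.** Let $g$ be a function of $X_F$ with $|F|\le m$. For $i\in F$, put $g'=\mathrm E[g\mid X_{F\setminus\{i\}}]$. Let $z,z'$ be values of $X_{F\setminus\{i\}}$ that differ only at $j$, and let $y_0$ be any value of $X_i$. Then

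$$
g'(z)-g'(z')=\sum_yP(y\mid z)\big(g(y,z)-g(y,z')\big)+\sum_y\big(P(y\mid z)-P(y\mid z')\big)\big(g(y,z')-g(y_0,z')\big).
$$

Hence $\mathrm{osc}_j\,g'\le\mathrm{osc}_j\,g+\eta^{-1}D_{ij}\,\mathrm{osc}_i\,g$. By (4), $[g']\le(1+\lambda/\eta)[g]$. Removing variables one at a time gives

$$
\big[\mathrm E[g\mid X_R]\big]\le(1+\lambda/\eta)^m[g]\qquad\text{for all }R\subseteq F. \tag{7}
$$

**Step 2: the seminorm of a weight.** Let $k<p$. The function $P(X_k=x_k\mid X_{\mathrm{pa}(k)})$ is at least $\eta$, and its oscillation in coordinate $j$ is at most $D_{kj}$. Also $D_{kk}=1$. So $\mathrm{osc}_jW_{x_k}\le\eta^{-2}D_{kj}$ for all $j$, and (4) gives $[W_{x_k}]\le\lambda\eta^{-2}/s_k$. Each factor is bounded by $1/\eta$, so

$$
[W_{x_H}]\le C/s_H\qquad\text{for }H\subseteq U. \tag{8}
$$

**Step 3: backward induction.** Enumerate $U=\{u_1,\dots,u_\tau\}$ so that $s_{u_1}\ge\dots\ge s_{u_\tau}$. This order need not be causal. Put $H_t=\{u_1,\dots,u_t\}$ and $Q=P(\cdot\mid X_S=x_S)$. For any function $g$, write $g_t=\mathrm E_Q[g\mid X_{H_t}]$. Let $\beta_t=s_{H_t}\|\omega_t\|$ for $0\le t\le\tau$.

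Since $\omega_\tau=\omega$, the tower property gives

$$
\mathrm E_Q[\omega g]-\mathrm E_Q[\omega_tg]=\sum_{i>t}\mathrm E_Q[\omega_i(g_i-g_{i-1})].
$$

Let $g$ be $Y$, or $W_{x_H}$ with $H\subseteq U$. Its variables together with $S\cup U$ number at most $r+2rd+2rd^2+1\le m$. So (7) applies, and

$$
|g_i-g_{i-1}|\le\mathrm{osc}_{u_i}\mathrm E[g\mid X_{S\cup H_i}]\le Cs_{u_i}[g].
$$

As $s_{u_i}=s_{H_i}$, it follows that

$$
\big|\mathrm E_Q[\omega g]-\mathrm E_Q[\omega_tg]\big|\le C[g]\sum_{i>t}\beta_i. \tag{9}
$$

Take $g=W_{x_{H_t}}$. It vanishes outside $\{X_{H_t}=x_{H_t}\}$ and is at least one on that event. Thus $\mathrm E_Q[\omega_tg]=\omega_t(x_{H_t})\,\mathrm E_Qg$, and $\mathrm E_Qg\ge\eta^m$ by (2). By hypothesis, $|\mathrm E_Q[\omega g]|\le\eta^{-r}\zeta/s_{H_t}$. Combining these facts with (8) and (9), and maximizing over $x_{H_t}$, we obtain

$$
\beta_t\le C\Big(\zeta+\sum_{i>t}\beta_i\Big).
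$$

Induction from $t=\tau$ down to $t=0$ gives $\beta_t\le C\zeta$ for all $t$. Finally, (9) with $g=Y$ and $t=0$ yields

$$
|\mathrm E[\delta Y]|\le|\mathrm E_Q[\omega Y]|\le\beta_0+\frac{C}{s_p}\sum_{i\ge1}\beta_i\le \frac{C\zeta}{s_p}.\qquad\square
$$

*Proof of Theorem 1.* If $\epsilon>\epsilon_0$, the claim holds trivially for large enough $C$. Assume $\epsilon\le\epsilon_0\le1$.

The rows of $\Gamma$ sum to at most $1/2$, so $\sum_k\pi_k\le1$. The number of pulls is therefore at most $(2d+3)n/\eta\le T$.

Call a run *good* if, for each arm pulled $n'\ge1$ times in a stage, the empirical probability of every cylinder on at most $2m$ variables is within $\sqrt{\Lambda/n'}$ of its true value. There are at most $p/\eta$ arms and $(1+p/\eta)^{2m}$ such cylinders. Apply Hoeffding's inequality and a union bound, conditioning on Stage 1 when treating Stage 3. For a suitable $c\ge1$, the run is good with probability at least $1-\alpha$. We assume this from now on.

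**Stage 1.** By (1), the laws of the arms on node $k$ sum to the measure $P/q_k$. Put $\phi_k=\tilde q_k/q_k$. For every candidate table and every local $g$,

$$
|\hat\nu_k(\tilde q_kg)-\mathrm E[\phi_kg]|\le C\epsilon\|g\|. \tag{10}
$$

The true tables have objective value at most $C\epsilon$, so the minimizers do too. Hence $|\mathrm E[(\phi_k-\phi_1)\mathbb 1_A]|\le C\epsilon$ for all local cylinders $A$. The function $\phi_k-\phi_1$ involves at most $4d+2\le m$ variables, so (2) gives $\|\phi_k-\phi_1\|\le C\epsilon$.

The function $\phi_1$ involves at most $2d+1$ variables. Choose $k\le2d+2$ outside this set. With all other coordinates fixed,

$$
\sum_{x_k}q_k\phi_k=1,\qquad \sum_{x_k}q_k\phi_1=\phi_1.
$$

Thus $\|\phi_1-1\|\le C\epsilon$, and (10) gives

$$
|\hat{\mathrm E}g-\mathrm Eg|\le C\epsilon\|g\|\qquad\text{simultaneously for all local }g. \tag{11}
$$

The constants so far do not involve $\kappa$.

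**Stage 2.** Each $D_{kj}$ is a maximum of differences of ratios of local cylinder probabilities, with denominators at least $\eta^m$. By (11), we may fix $\epsilon_0$ and $c_0$ so that $|\tilde D_{kj}-D_{kj}|\le c_0\epsilon$. Then

$$
\hat D_{kj}\le D_{kj}\le\hat D_{kj}+2c_0\epsilon. \tag{12}
$$

Proposition 1 gives $\hat B\le1+B_{m-2}$. Since $\pi=\frac12e_p+\pi\Gamma$, we have $s_p^2\ge1/2$ and $\pi_k\hat D_{kj}^2\le2\hat B\pi_j$. Using $\epsilon\le s_k\le1$ for every node,

$$
D_{kj}s_k\le\hat D_{kj}\sqrt{\pi_k}+(1+2c_0)\epsilon\le\Big(\sqrt{2\hat B}+1+2c_0\Big)s_j.
$$

So (4) holds with $\lambda\le C$.

**Stage 3.** If $\pi_k\ge\epsilon^2$, then $n\pi_k\ge\Lambda\ge1$. The cylinder probabilities under $\hat P_{x_k}$ therefore have error at most $\sqrt2\,\epsilon/s_k$. By (1) and (11), the true weight $W_{x_k}\in\mathcal W(x_k)$ has objective value at most $C\epsilon/s_k$. The minimizer thus satisfies $|\mathrm E[(\hat W_{x_k}-W_{x_k})\mathbb 1_A]|\le C\epsilon/s_k$ for every cylinder $A$ on at most $2d+1$ variables.

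The difference $\hat W_{x_k}-W_{x_k}$ involves at most $2d+1$ variables, so (2) gives $\|\hat W_{x_k}-W_{x_k}\|\le C\epsilon/s_k$. If $\pi_k<\epsilon^2$, then $s_k=\epsilon$ and the same bound is trivial. Taking products,

$$
\|\hat W_{x_H}-W_{x_H}\|\le C\epsilon/s_H\qquad\text{for }H\subseteq\{1,\dots,p-1\},\ |H|\le2rd. \tag{13}
$$

**Stage 4.** For $w\in\mathcal W_\circ(x_S)$, the product $w\hat W_{x_H}$ involves at most $r+rd+2rd(d+1)\le m$ variables. By (11) and (13),

$$
s_H\big|\hat{\mathrm E}[w\hat W_{x_H}]-\mathrm E[wW_{x_H}]\big|\le C\epsilon.
$$

Since $S$ contains no child of $Y$, we have $W_{x_S}\in\mathcal W_\circ(x_S)$. By (3), its objective value is at most $C\epsilon$. For the minimizer $w$, the difference $\delta=w-W_{x_S}$ therefore satisfies $|\mathrm E[\delta W_{x_H}]|\le C\epsilon/s_H$ for every $H$ in the objective.

This $\delta$ has the form required by Proposition 2, where $U$ is the union of the two conditioning sets and $p\notin U$. Hence $|\mathrm E[Yw]-\mu(x_S)|\le C\epsilon$. One more application of (11) gives $|\hat\mu(x_S)-\mu(x_S)|\le C\epsilon$. $\square$

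*Proof of Theorem 2, upper bounds.* Take $r=1$ and $\alpha=1/T$. There are $K\le p/\eta$ arms. Uniform allocation has simple regret at most $C\sqrt{p\log(pT)/T}$ by Hoeffding's inequality. The MOSS policy has cumulative regret $O(\sqrt{KT})$ on any $K$ arms with rewards in $[0,1]$ (Audibert & Bubeck, 2009). It remains to prove the dimension-free bounds.

For $\mathcal M_\circ$, run Algorithm 1 and recommend the arm with the largest estimate. The simple regret is at most $C\sqrt{\log(pT)/T}$. For cumulative regret, do the same with budget $\min\{T,\lceil T^{2/3}\log^{1/3}(pT)\rceil\}$ and then commit to that arm. The regret is at most $CT^{2/3}\log^{1/3}(pT)$.

For $\mathcal M$, equation (1) gives

$$
\mu(x_j)=\sum_zP(X_{\mathrm{pa}(j)}=z)\,\mathrm E[Y\mid X_j=x_j,X_{\mathrm{pa}(j)}=z],
$$

even if $Y$ is a parent of $X_j$. Thus $|\mu(x_j)-\mathrm EY|\le D_{pj}$. After Stage 1, let $J_\theta=\{j<p:\hat D_{pj}>\theta\}$. On a good run, Proposition 1 and (12) give

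$$
|J_\theta|\le C\theta^{-2},\qquad|\mu(x_j)-\mathrm EY|\le\theta+C\epsilon\quad\text{for }j\notin J_\theta.
$$

For simple regret, take $\theta=\sqrt\epsilon$. Pull each arm on $J_\theta$ exactly $\lfloor n/|J_\theta|\rfloor$ times and use its sample mean, or $1/2$ if this count is zero. Estimate all other arms by $\hat{\mathrm E}Y$. With probability at least $1-2\alpha$, every error is at most $C\sqrt\epsilon$. The simple regret is thus at most $C(\log(pT)/T)^{1/4}$.

For cumulative regret, run Stage 1 with $n=\lceil\Lambda\sqrt T\rceil$, so that $\epsilon\le T^{-1/4}$. Take $\theta=T^{-1/4}$. Run MOSS on the arms on $J_\theta$ together with one other arm, if any remains. On a good run these number at most $C\sqrt T$, and one of them is within $CT^{-1/4}$ of optimal. The regret is at most $C(T^{3/4}+\sqrt T\log(pT))$.

Both bounds are trivial if $\epsilon>\epsilon_0$ or if Stage 1 does not fit in the horizon. $\square$

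## B Proofs of the Lower Bounds

*Proof of Theorem 2, lower bounds.* Let $2\le N\le\min\{p-3,\sqrt T\}$ and $\gamma=\frac1{10}\sqrt{N/T}$. A *sign* is a variable with values $\pm1$.

**The networks.** We use two constructions. Each has a set of *core* variables that determines a sign $\sigma$ with mean $1/2$. One core node is called the *pivot*.

- *General case.* The core is $\{Y\}$, with $P(Y=1)=3/4$ and $\sigma=2Y-1$. The pivot is $Y$.
- *Terminal case.* The core is $\{X_1,X_2,Y\}$. Here $X_1$ is a fair sign, and its child $X_2$ is a sign that equals $X_1$ with probability $3/4$. We put $\sigma=X_1X_2$ and $P(Y=1\mid X_1,X_2)=1/2+\sigma/4$. The pivot is $X_2$.

In the network $\mathcal B_0$, signs $L_1,\dots,L_N$ are children of the nodes that define $\sigma$, with $P(L_j=l\mid\sigma)=(1+\gamma l\sigma)/2$. All remaining variables are isolated fair signs.

The network $\mathcal B_j$ reverses the edge from the pivot to $L_j$. Thus $L_j$ is a root with mean $\gamma/2$, and the pivot is drawn so that, given its parents, $\sigma$ has mean

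$$
\frac{1/2+\gamma L_j}{1+\gamma L_j/2}.
$$

By Bayes' rule, all of $\mathcal B_0,\dots,\mathcal B_N$ have the same observational law $P$. All in-degrees are at most two, and all mechanisms are at least $1/6$.

**The Poincaré inequality.** Fix $g$, and let $\mathcal E=\sum_i\mathrm E\,\mathrm{Var}(g\mid X_{-i})$. Each state $h$ of the core has probability at least $1/32$. Given $h$, the other variables have a product law $Q_h$. The Efron–Stein inequality gives $\mathrm E\,\mathrm{Var}(g\mid\text{core})\le\mathcal E$, and hence $\mathrm{Var}_{Q_h}g(h,\cdot)\le32\mathcal E$.

Let $h,h'$ differ in one coordinate $i$, and put $\rho=\min(Q_h,Q_{h'})$. Since $\mathrm{KL}(Q_h\|Q_{h'})\le3N\gamma^2\le0.03$, Pinsker's inequality shows that $\rho$ has mass at least $1/2$. Moreover,

$$
\mathcal E\ge\mathrm E\,\mathrm{Var}(g\mid X_{-i})\ge\sum_z\frac{P(h,z)P(h',z)}{P(h,z)+P(h',z)}\big(g(h,z)-g(h',z)\big)^2\ge\frac1{64}\sum_z\rho(z)\big(g(h,z)-g(h',z)\big)^2.
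$$

Let $\bar g(h)=\mathrm E[g\mid h]$. Write $\bar g(h)-\bar g(h')$ as a sum of three differences, passing through $g(h,z)$ and $g(h',z)$. Squaring and summing against $\rho$ gives

$$
\tfrac12\big(\bar g(h)-\bar g(h')\big)^2\le3(32+64+32)\,\mathcal E.
$$

Any two core states are at most three steps apart, so $\mathrm{Var}(\bar g)\le\frac94\cdot768\,\mathcal E$. Therefore $\mathrm{Var}(g)\le1729\,\mathcal E$, and all the networks belong to the stated classes.

**The arms.** In $\mathcal B_0$, every arm has mean $\mathrm EY$, except that in the terminal case the pivot arms have mean $\mathrm EY-1/8$. In $\mathcal B_j$, only the means of the arms on $L_j$ change. The arm $a_j=do(L_j=1)$ raises the mean of $\sigma$ by $\frac{3\gamma/4}{1+\gamma/2}\ge2\gamma/3$, and $do(L_j=-1)$ lowers it. So $a_j$ beats every other arm by at least $\gamma/6$.

By (1), an arm has the same law in $\mathcal B_0$ and $\mathcal B_j$ unless it acts on $L_j$ or on the pivot. For those arms, the likelihood ratio is $(1+\gamma L_j\sigma)/(1+\gamma L_j/2)$ or its reciprocal. Both are within $2\gamma$ of one, so the Kullback–Leibler divergence of one pull is at most $4\gamma^2$.

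**Change of measure.** Fix a policy that knows $P$, and let $\mathbb P_j$ be the law of its history in $\mathcal B_j$. Let $T_j$ count the pulls on $L_j$, and let $T_*$ count the pulls on the pivot. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\gamma^2\,\mathbb E_0[T_j+T_*]$. Suppose that

$$
\mathbb E_0T_*\le T/N. \tag{14}
$$

Then the average of these divergences over $j$ is at most $0.08$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/5$.

Let $F_j$ be either the fraction of rounds that use $a_j$, or the indicator that $a_j$ is recommended. In both cases $\sum_jF_j\le1$, so

$$
\frac1N\sum_j\mathbb E_jF_j\le\frac1N+\frac15\le0.7.
$$

Averaged over $\mathcal B_1,\dots,\mathcal B_N$, we therefore have

$$
\text{simple regret}\ge\frac{\gamma}{20}=\frac{\sqrt{N/T}}{200},\qquad\text{cumulative regret}\ge\frac{\sqrt{NT}}{200}. \tag{15}
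$$

In the general case, the pivot cannot be pulled, so (14) holds. Taking $N=\min\{p-3,\lfloor\sqrt T\rfloor\}$ gives both entries for $\mathcal M$.

For simple regret in the terminal case, take $N=2$. Since $T_j+T_*\le T$, every divergence is at most $0.08$ even without (14), and (15) follows.

For cumulative regret in the terminal case, take $N=\min\{p-3,\lfloor T^{1/3}\rfloor\}$. If (14) holds, use (15). Otherwise the regret in $\mathcal B_0$ is at least $T/(8N)\ge\sqrt{NT}/8$. $\square$

*Proof of Proposition 3.* Use the terminal construction with $N=\lfloor\sqrt T\rfloor$ and the uniform prior on $\mathcal B_1,\dots,\mathcal B_N$. Each arm has the same support in all of $\mathcal B_0,\dots,\mathcal B_N$, so the posterior is also defined on histories drawn from $\mathcal B_0$.

Under every posterior, the arms on $X_1$ have mean exactly $5/8$, and the pivot arms have mean exactly $1/2$. All three indices rank the former above the latter. Thus $T_*=0$, and (15) applies. $\square$

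*Proof of Proposition 4.* In each case we construct $N$ networks with a common observational law, and disjoint sets of arms $\mathcal A_1,\dots,\mathcal A_N$. In network $j$, every arm outside $\mathcal A_j$ has a reference law that does not depend on $j$, and is suboptimal by at least $1/16$.

A policy run on the reference laws pulls or recommends arms from at most $T+1$ of the sets. Its run in network $j$ can be coupled to agree with this run until it touches $\mathcal A_j$. The average simple regret is therefore at least $(1-(T+1)/N)/16$. It suffices to construct families with $N=\Omega(p^{1/4})$. In the first three cases, $N=p-1$ and $\mathcal A_j$ consists of the arms on $X_j$. Each occurrence of $\xi$ below is an independent noise sign with mean $1/2$.

**Without overlap.** As in Lattimore et al. (2016), let each $X_k\in\{0,1\}$ with $k<p$ be zero unless it is set by intervention. In network $j$, let $P(Y=1\mid X_{-p})=1/2+X_j/4$. The gap is $1/4$, and $P$ is a product law.

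**Without sparsity.** In network $j$, let the $X_k$ with $k\ne j,p$ be independent fair signs. Put $X_j=-\xi\prod_{k\ne j,p}X_k$ and $P(Y=1\mid X_{-p})=1/2+\frac14\prod_{k<p}X_k$. The law $P$ does not depend on $j$. Its density with respect to the uniform law lies in $[1/4,9/4]$, so comparison with the Efron–Stein inequality gives $\kappa\le9$. An arm on $k\ne j$ has law $P(\cdot\mid X_k=x_k)$ and mean $3/8$. The arms on $j$ have mean $1/2$.

**With a hidden confounder.** Let $H$ be a hidden fair sign. In network $j$, put $X_j=H\xi$ and $P(Y=1\mid X_{-p},H)=1/2+(X_j-2H)/8$. Let the other variables be isolated fair signs. Since $\mathrm E[H\mid X_j]=X_j/2$, the observed variables are independent and uniform. The unmanipulated ones remain so under every arm outside $\mathcal A_j$. The arm $do(X_j=1)$ has mean $5/8$.

**Without the Poincaré inequality.** Let $X_1,\dots,X_N$ be independent fair signs, and let $P(Y=1\mid X_{-p})=1/2+\frac14\prod_{i\le N}X_i$. For each $j$, we build a separate formula of noisy gates. Its output $R_j$ equals $\prod_{i\le N,\,i\ne j}X_i$ with error probability at most $1/24$ on every input.

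The formula follows von Neumann (1956). A single input needs no gate. Otherwise, split the inputs into two halves and compute the product of each half three times independently, with outputs $u_1,u_2,u_3$ and $v_1,v_2,v_3$. One new node takes the majority of $u_1v_1,u_2v_2,u_3v_3$ and flips it with probability $1/48$. By induction, its error probability is at most $3(2/24)^2+1/48=1/24$. Each formula has $O(N^3)$ nodes, each with at most six parents.

In the reference network, add the nodes $L_j=R_jX_j\xi$. Every arm then has mean $1/2$. In network $j$, instead let $L_j$ be a fair root and put $X_j=R_jL_j\xi$. This graph is acyclic, because the formula for $R_j$ does not use $X_j$.

The product of the mechanisms of $X_j$ and $L_j$ is unchanged, and so is $P$. By (1), only the arms on these two nodes change, and we let $\mathcal A_j$ consist of them. The arm $do(L_j=1)$ has mean at least $\frac12+\frac18\cdot\frac{11}{12}$. The construction uses $O(N^4)$ variables, and isolated fair signs supply the rest. $\square$
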